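# Random Walk Soft Labels on Every Directed Graph in a Near-Linear Number of Arithmetic Operations

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized PageRank and harmonic label propagation are standard kernels for semi-supervised learning on graphs. Both are absorption probabilities of a random walk, and on directed graphs they can be expensive. The probability of ending at any seed can be exponentially small, the walk can take exponentially long, and there can be many classes. The cost of Personalized PageRank with sparse seeds was one motivation for Cohen's reach and distance diffusion kernels.

We show that the random walk kernels themselves are scalable. For any weighted directed graph and seed labels of total size $m$, we compute the soft labels of all nodes that can reach a seed in $\epsilon^{-1}m\,\mathrm{polylog}(m/\epsilon)$ expected operations. With high probability the error is at most $\epsilon$ in every class. The bound does not depend on the weights, the restart probability, the hitting times, or the density of the seeds.

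Our main theorem multiplies the absorption matrix of any absorbing Markov chain by a nonnegative vector, with *relative* error $\epsilon$ in every entry, in $m\,\mathrm{polylog}(m/\epsilon)$ expected operations. The same bound follows for the stationary distribution of any irreducible chain, whatever its mixing time. We count exact arithmetic operations and do not analyze bit complexity.

## 1 Introduction

In graph-based semi-supervised learning, a few *seed* nodes $j$ carry label vectors $y_j$, which are distributions over classes. A kernel $\kappa$ derived from the graph extends them to *soft labels*

$$
f_i=\frac{\sum_j \kappa_{ij}\,b_j\,y_j}{\sum_j \kappa_{ij}\,b_j}. \tag{1}
$$

The mass $b_j$ is positive at seeds and zero elsewhere. With Personalized PageRank (PPR), $\kappa_{ij}$ is the probability that a walk from $i$, stopped with probability $\alpha$ at each step, ends at $j$. With harmonic label propagation [24], it is the probability that $j$ is the first seed the walk meets.

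Cohen [5] regards PPR personalized to each node as a natural kernel for directed relations, but points out its cost. Iterative methods carry long vectors, and sampled walks rarely end at a seed. She introduces reach and distance diffusion as scalable alternatives. Her analysis gives error $O(\epsilon)$ with about $\epsilon^{-2}$ simulations, each of which builds sketches of size about $\epsilon^{-2}$ per node.

Part of the difficulty yields to known tools. Hashing compresses long label vectors [8, 21, 22]. Directed Laplacian solvers [1, 6, 7] take near-linear time, with factors polylogarithmic in an *absolute* error and in a hitting or mixing time. Together these evaluate (1) when all denominators are at least inverse polynomial and walks end within polynomial time.

Both conditions fail on simple unweighted graphs with $n$ nodes.

* **Remote seeds.** At distance $\Omega(n)$ from the seeds, the PPR denominator in (1) is $(1-\alpha)^{\Omega(n)}$.
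* **Traps.** On a path where every node also links back to the start, the walk needs $2^{\Omega(n)}$ steps to reach the end.

In either case the solver bounds become at least quadratic. The cost of local and bidirectional estimators [17] also grows as the probabilities shrink.

Relative accuracy in every entry is classically obtained by subtraction-free elimination in $O(n^3)$ operations [11, 19]. Ghadiri, Nguyen and Yang [10] obtain bounds of roughly $m\sqrt n$ for symmetric systems and $mn$ for directed ones, with further dependence on numerical parameters. Farfan, Ghadiri and Yang [9] reach $mn^{o(1)}$ for symmetric systems. These two papers count bit operations, which is a stricter measure than ours. We know of no earlier almost-linear bound for directed graphs under either measure.

### 1.1 Contributions

We write $u\approx_\epsilon v$ when $e^{-\epsilon}v\le u\le e^{\epsilon}v$ in every entry, and we assume $0<\epsilon\le 1/2$. An *operation* is an exact arithmetic operation on reals, a comparison, or a random draw. The input size $m$ counts states, edges, and nonzero entries of seed labels.

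**Theorem 1.1.** *Consider a Markov chain in which every state can reach an absorbing state. Let $\kappa_{it}$ be the probability of absorption at $t$ from $i$. Given a nonnegative vector $b$, a Las Vegas algorithm computes $x\approx_\epsilon\kappa b$ in $m\,\mathrm{polylog}(m/\epsilon)$ expected operations. The same holds with $\kappa^{\mathsf T}$ in place of $\kappa$.*

No bound on the transition probabilities or on the absorption time is assumed. The theorem has three consequences.

* **Soft labels** (Theorem 3.1). All defined PPR or harmonic labels are computed to additive error $\epsilon$, with high probability, in $\epsilon^{-1}m\,\mathrm{polylog}(m/\epsilon)$ expected operations.
* **Weighted samples** (Theorem 3.2). After near-linear preprocessing, $O(n/\alpha)$ expected operations give every node that can reach a seed an approximate PPR sample *conditioned on being a seed*.
* **Markov chains** (Corollary 5.3). The guarantee and bound of Theorem 1.1 hold for stationary distributions of irreducible chains. They also hold for nonsingular diagonally dominant M-matrix systems with nonnegative right-hand sides.

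#### 1.1.1 Remote seeds

We list overlapping clusters so that likely walks move only forward through the list, and the solution varies by a quasi-polynomial factor within each cluster. We then apply the backward push of [2] to whole clusters, at decreasing scales. Each cluster is active at only polylogarithmically many scales.

Decreasing thresholds and a distance defined by walk probabilities appear in [9, 10]. Our list adapts to random walks the path covers of Haeupler, Jiang and Saranurak [12] and the padded decompositions of Li [15]. The treatment of heavy and light balls follows [3, 4].

#### 1.1.2 Traps

We replace the transitions of selected *anchors* by direct jumps out of their basins of attraction. A constant fraction of the anchors can then be dropped. Repeating this gives a sparse chain with nearly the same kernel and quasi-polynomial absorption time.

Shortcutting a walk by exit distributions is used in [13], and the choice of anchors to drop follows the choice of diagonally dominant sets in [14]. The phases resemble those of Lovász's parallel branching algorithm [18].

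### 1.2 Overview

Section 2 gives the model and the tools we cite. Section 3 derives soft labels and samples from Theorem 1.1. Section 4 handles remote seeds when the absorption time is bounded. Section 5 removes that bound and proves Theorem 1.1.

## 2 Model

### 2.1 Random walk kernels

A chain is a directed graph on a set $V$ of $n$ states, with positive edge weights and a set $T$ of absorbing states. Every state can reach $T$. The transition matrix $P$ normalizes the weights leaving each state outside $T$.

For PPR, give each node $j$ an absorbing copy $\bar j$, entered from $j$ with probability $\alpha$, and place $b_j$ and $y_j$ on that copy. For harmonic labels, make the seeds absorbing, and make nodes that cannot reach a seed absorbing with mass zero. In both cases (1) is defined when $(\kappa b)_i>0$.

### 2.2 Forests

For $R\supseteq T$, an *$R$-forest* chooses one outgoing edge at each state outside $R$ without forming a cycle. Its weight is the product of the chosen transition probabilities. Let $\Phi(R)$ be the total weight of $R$-forests. Let $\Phi_{it}$ be the total weight of $T$-forests in which the path from $i$ ends at $t$.

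**Fact 2.1** (forest formulas; see [20]). *We have $\kappa_{it}=\Phi_{it}/\Phi(T)$. For $i\notin T$, the expected number of visits to $i$ by a walk from $i$ is $g_i=\Phi(T\cup\{i\})/\Phi(T)$.*

The first formula also holds with unnormalized weights. Each forest has at most $n$ edges, so, as in [19],

$$
P'\approx_\eta P\quad\Longrightarrow\quad \kappa'\approx_{2n\eta}\kappa\ \text{ and }\ g'\approx_{2n\eta}g. \tag{2}
$$

### 2.3 Bounded kernels

Let $A$ be a nonnegative matrix of size $m$, counting rows and nonzero entries. The weight of a walk is the product of its entries of $A$. Thus $K=\sum_{s\ge0}A^s$ sums the weights of walks. For $U\subseteq V$, let $K^U$ sum the weights of walks that stay in $U$.

We call $A$ *$\Gamma$-bounded* if $A$ or $A^{\mathsf T}$ has row sums at most $1$, and all row and column sums of $K$ are at most $\Gamma$. We always take $\Gamma\ge16m$. The property passes to transposes and principal submatrices.

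**Fact 2.2** (additive solver). *Given a $\Gamma$-bounded $A$, a vector $b\ge0$ and $0<\tau<1$, one can compute $y\ge0$ with*
$$Kb-\tau\|b\|_\infty\mathbf 1\le y\le Kb$$
*in $m\,\mathrm{polylog}(\Gamma/\tau)$ expected operations.*

This is a form of the M-matrix solver of [1], which builds on [6, 7]. With high probability that solver returns $y$ with $\|(I-A)y-b\|_2\le\tau'\|b\|_2$. Its cost is $m$ times a polynomial in the logarithms of $n$, $1/\tau'$, $\|K\|_1$, $\|K\|_\infty$ and the range of the nonzero entries.

To obtain our form, delete the entries below $\tau/(4\Gamma^3)$. By the identity $K-K'=K(A-A')K'$, this changes row sums of $K$ by at most $\tau/4$. Repeat the solver until the residual is at most $\tau\|b\|_\infty/(4\Gamma)$ in every entry. Then subtract $\tau\|b\|_\infty/2$ from each entry and replace negative entries by zero.

**Lemma 2.3.** *If $A$ is $\Gamma$-bounded, then $K_{ij}K_{jl}\le\Gamma K_{il}$. Hence for $x=Kb$ with $b\ge0$,*
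$$
K_{ij}x_j\le\Gamma x_i\qquad\text{and}\qquad Kx\le\Gamma^2x. \tag{3}
$$

*Proof.* Let $F_{ij}$ be the weight of the walks from $i$ that meet $j$ for the first time at their last position. Splitting at the first visit to $j$ gives $K_{ij}=F_{ij}K_{jj}\le\Gamma F_{ij}$ and $F_{ij}K_{jl}\le K_{il}$. For (3), multiply by $b_l$ and sum over $l$. Then sum over $j$ and use $n\le\Gamma$. ∎

## 3 Approximate soft labels

This section uses Theorem 1.1 as a subroutine.

### 3.1 Sketches

For a set $Y$ of classes, let $b^Y_j=b_j\sum_{c\in Y}y_{jc}$. Then
$$\sum_{c\in Y}f_{ic}=\frac{(\kappa b^Y)_i}{(\kappa b)_i}.$$
Theorem 1.1 with accuracy $\epsilon/64$ estimates this sum within $\epsilon/16$ for all $i$, however small the denominator is. We call this a *measurement* of $Y$. We combine measurements with the count-min sketch [8].

Hash the classes independently and uniformly into $\lceil16/\epsilon\rceil$ buckets. Measure each bucket. For each bit position of the class names, also measure the two parts into which that bit divides the bucket. Repeat with $O(\log m)$ independent hashes.

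At node $i$, each bucket proposes the name obtained by choosing the part with the larger measurement at every position. The *score* of a proposed class is the minimum, over hashes, of the measurement of its bucket. Set $\hat f_{ic}$ to the score if $c$ is proposed with score at least $\epsilon/2$, and to zero otherwise.

**Theorem 3.1.** *With high probability, $\|\hat f_i-f_i\|_\infty\le\epsilon$ for all $i$ with $(\kappa b)_i>0$, and each $\hat f_i$ has at most $6/\epsilon$ nonzero entries. The expected number of operations is $\epsilon^{-1}m\,\mathrm{polylog}(m/\epsilon)$.*

*Proof.* Call a hash *clean* for $(i,c)$ if the other classes in the bucket of $c$ have total $f_i$-value at most $\epsilon/4$. By Markov's inequality this has probability at least $3/4$. There are at most $m^2$ pairs, so with high probability each has a clean hash.

Every score then lies in $[f_{ic}-\epsilon/16,\ f_{ic}+5\epsilon/16]$. If $f_{ic}\ge\epsilon$, then under a clean hash each part containing $c$ measures at least $15\epsilon/16$, and the opposite part at most $5\epsilon/16$. So $c$ is proposed and kept. This proves the error bound.

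Every kept class has $f_{ic}\ge3\epsilon/16$, which bounds their number. Finally, there are $O(\epsilon^{-1}\log^2m)$ measurements. ∎

### 3.2 Weighted samples

The sketches of [5] also give each node a weighted sample of seeds. We obtain such samples for PPR by conditioning the walk and running Wilson's algorithm [23]. Spanning forests were used for unconditioned PPR in [16].

Wilson's algorithm returns a random $T$-forest in which the path from each $i$ is distributed as the loop erasure of a walk from $i$. In particular, this path ends at $t$ with probability $\kappa_{it}$. The expected number of steps is $\sum_i g_i$.

**Theorem 3.2.** *Consider PPR with restart probability $\alpha$ on $n$ nodes. After $m\,\mathrm{polylog}(m/\epsilon)$ expected operations, we can make independent draws at expected cost $O(n/\alpha)$ each. A draw assigns a seed $J_i$ to every node with $(\kappa b)_i>0$, and*
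$$\Pr[J_i=j]\approx_\epsilon\frac{\kappa_{ij}b_j}{(\kappa b)_i}.$$
*Within one draw, different nodes are not independent.*

*Proof.* Let $P$ be the transition matrix of the original graph and let $x=\kappa b$. On the nodes with $x_i>0$, give the edge $i\to\bar i$ weight $\alpha b_i$ and the edge $i\to j$ weight $(1-\alpha)P_{ij}x_j$. The weights leaving $i$ sum to $x_i$.

The factors $x_j/x_i$ telescope along a walk. So this chain is absorbed at $\bar j$ with probability $\kappa_{ij}b_j/x_i$, and it has
$$g_i=\sum_{s\ge0}(1-\alpha)^s(P^s)_{ii}\le1/\alpha.$$

Now build the chain from $\hat x\approx_{\epsilon/(4n)}x$. Transition probabilities change by factors $e^{\pm\epsilon/(2n)}$. Forests have at most $n$ edges, so by (2) the absorption probabilities and the $g_i$ change by factors $e^{\pm\epsilon}$. With alias tables, each step of Wilson's algorithm takes constant time. ∎

## 4 Algorithms for bounded kernels

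Fix a $\Gamma$-bounded matrix $A$ and a vector $b\ge0$. We approximate every entry of $x=Kb$ with small relative error. Let $\mathrm{vol}(v)$ be one plus the in-degree and out-degree of $v$, so $\mathrm{vol}(V)\le2m$. Put

$$
\Lambda=\Gamma^7,\qquad \ell=\lfloor\log_{4/3}2m\rfloor+1,\qquad k=4\ell,\qquad \rho=3k+2,
$$
$$
r_0=1+\rho\lceil\log_2n\rceil,\qquad q=2(r_0+2+\rho)=O(\log^2 2m).
$$

### 4.1 Covers

A list of sets $C_1,\dots,C_N$ *covers* a walk $v_0,\dots,v_t$ if there are indices $a_0\le\dots\le a_t$ with $v_s\in C_{a_s}$ for all $s$.

**Lemma 4.1.** *In $m\,\mathrm{polylog}\,\Gamma$ expected operations we can compute a list of nonempty clusters, with union $V$, such that:*

1. *$\sum_a\mathrm{vol}(C_a)\le4m$;*
2. *$K_{ij}\ge\Gamma\Lambda^{-q}$ whenever $i$ and $j$ lie in a common cluster;*
3. *the uncovered walks from any one node have total weight at most $1/4$.*

*Proof.* The construction is recursive and starts with $U=V$. A *split* of $U$ is an ordered pair $(U_1,U_2)$ with union $U$ such that
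$$K^U_{ij}\le\Gamma/\Lambda\qquad\text{for all } i\in U\setminus U_1,\ j\in U\setminus U_2.$$
After a split, the list of $U$ is the list of $U_1$ followed by that of $U_2$. Write $\mu(X)=\mathrm{vol}(X)/\mathrm{vol}(U)$.

*Balls.* On $U$ define $d(i,j)=-\log_\Lambda(K^U_{ij}/\Gamma)$. It is nonnegative, has $d(i,i)\le1$, and satisfies the triangle inequality by Lemma 2.3. For $X\subseteq U$, put $d(v,X)=\min_{u\in X}d(v,u)$ and $\mathrm{In}(X,r)=\{v\in U:d(v,X)\le r\}$. Define $\mathrm{Out}(X,r)$ symmetrically.

Use Fact 2.2 with $\tau=\Lambda^{-q}$ to approximate $K^U\mathbf 1_X$ by $y$. Let $I_t=\{v:y_v\ge\Gamma\Lambda^{-t}\}$. A sum over $X$ is at most $n\le\Lambda$ times its largest term, so for $t\le q$,
$$
\mathrm{In}(X,t-1)\subseteq I_t\subseteq\mathrm{In}(X,t+1). \tag{4}
$$
The transpose gives the same approximation of out-balls.

Given a radius $r$, one of the $k$ disjoint shells $I_{t+3}\setminus I_t$ with $t=r+1,r+4,\dots,r+3k-2$ has measure at most $1/k$. Set $I=I_t$ and $I^+=I_{t+3}$ for that shell. Then
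$$
\mathrm{In}(X,r)\subseteq I\subseteq I^+\subseteq\mathrm{In}(X,r+\rho),\qquad \mu(I^+\setminus I)\le1/k. \tag{5}
$$
If $i\notin I^+$ and $j\in I$, then $d(i,X)>t+2$ and $d(j,X)\le t+1$, so $d(i,j)>1$. Thus $(I^+,U\setminus I)$ is a split. Out-balls similarly give sets $O\subseteq O^+$ and a split $(U\setminus O,O^+)$.

*Heavy nodes.* Sample $O(\log 2m)$ nodes from $\mu$, and compute their approximate balls of radius $r_0+1$ in both directions. Call $c$ *in-heavy* if it lies in the approximate out-balls of at least $3/8$ of the samples. Define *out-heavy* symmetrically.

By (4), Hoeffding's inequality and a union bound, the following statements and their out-ball versions hold for all $c$ with probability at least $1/2$:

* if $c$ is in-heavy, then $\mu(\mathrm{In}(\{c\},r_0+2))\ge1/4$;
* otherwise, $\mu(\mathrm{In}(\{c\},r_0))<1/2$.

Assume for now that they hold.

*Case 1: some $c$ is both in-heavy and out-heavy.* Compute $I,I^+,O,O^+$ for $X=\{c\}$ and $r=r_0+2$. Split $U$ into $(I^+,U\setminus I)$. Then split $I^+$ into $(I^+\setminus O,\ I^+\cap O^+)$, which is valid because $K^{I^+}\le K^U$.

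Make $I^+\cap O^+$ a cluster. Any two of its nodes are within distance $q$ through $c$, which gives property 2. Recurse on the other two sets. Each has measure at most $3/4$, since $\mu(I),\mu(O)\ge1/4$.

*Case 2: there is no such node.* By symmetry, we may assume that the set $X$ of nodes that are not in-heavy has $\mu(X)\ge1/2$. Start with $r=1$ and maintain $\mu(\mathrm{In}(X,r))\ge1/2$.

Divide $X$ into two halves by cardinality and apply (5) to each. Their balls of radius $r$ have union $\mathrm{In}(X,r)$, so one half has $\mu(I)\ge1/4$. If its $I^+$ has measure at most $3/4$, use the split $(I^+,U\setminus I)$ and recurse on both sets. Otherwise replace $X$ by that half and $r$ by $r+\rho$, which preserves the invariant.

A split is found before $X$ becomes a single node. Indeed, that would happen with $r\le r_0$, and the invariant would contradict the node not being in-heavy.

If the sample is inaccurate, an attempt may fail to give recursive sets of measure at most $3/4$. We detect this and sample again. The validity of splits and clusters does not depend on the sample.

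*Size and cost.* The recursion has at most $\ell$ nonempty levels. Each multiplies the total volume by at most $1+2/k$, and $(1+2/k)^\ell<2$. This gives property 1. It also shows that there are at most $8m\ell\le\Gamma^2$ splits. Each set needs an expected $O(\log 2m)$ solver calls on its own submatrix, which gives the cost.

*Coverage.* Call a walk a *violation* if, for one of the splits $(U_1,U_2)$ of a set $U$, it stays in $U$, starts outside $U_1$, and ends outside $U_2$. The violations from one node weigh at most $\Gamma^2\cdot n\Gamma/\Lambda\le\Gamma^4/\Lambda$.

Consider a walk in $U$ with no violating subwalk. Once it leaves $U_1$, it stays in $U_2$. It is therefore a walk in $U_1$ followed by a walk in $U_2$, either of which may be empty. By induction it is covered.

Hence every uncovered walk consists of a prefix, a violation, and a suffix. From one node such walks weigh at most $\Gamma\cdot(\Gamma^4/\Lambda)\cdot\Gamma=1/\Gamma$. ∎

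### 4.2 Block pushes

We maintain an estimate $p$ and a residual vector $r$, initially $0$ and $b$. An *exact push* of a set $C$ computes $y=K^Cr$, which is supported on $C$. It adds $y$ to $p$, sets $r$ to zero on $C$, and adds $(Ay)_u$ to $r_u$ for $u\notin C$.

The new residual is $r-(I-A)y$, so $p+Kr$ is unchanged. We write the new residual as $R_Cr$, where $R_C$ is a nonnegative matrix.

**Lemma 4.2.** *Every product of matrices $R_C$ is entrywise at most $K$. For the list of Lemma 4.1, the row sums of $R_{C_1}\cdots R_{C_N}$ are at most $1/4$.*

*Proof.* Give each walk $v_0,\dots,v_t$ a pointer, initially at position $t$. A push of $C$ moves the pointer backward for as long as it points to a node of $C$. If it moves past position $0$, the walk is finished.

We claim that the $(u,v)$ entry of the product is the weight of the walks from $u$ to $v$ whose pointer is at position $0$. Note that the pointer is at position $j$ exactly when the pointer of the suffix $v_j,\dots,v_t$ is at its first position.

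After a push of $C$, the pointer is at $0$ exactly when $v_0\notin C$ and it was previously at $0$, or at some $j\ge1$ with $v_1,\dots,v_j\in C$. These two cases give the terms $r_u$ and $(AK^Cr)_u$. The claim follows by induction, and it implies the first statement.

Now push $C_N,\dots,C_1$ in this order, and take a covered walk with indices $a_s$. By induction, after the push of $C_a$ the pointer has passed every position $s$ with $a_s\ge a$. So only uncovered walks contribute to the product. ∎

The algorithm skips clusters with small residuals and discards residuals that are negligible next to the estimate. Let $\eta=(\epsilon/\Gamma)^c$ for a sufficiently large absolute constant $c$.

> **Algorithm 1: Relative approximation of $Kb$**
>
> Compute the list of Lemma 4.1. Set $p=0$ and $r=b$. While $r\ne0$, perform a *round*:
>
> 1. Set $\theta=\|r\|_\infty$.
> 2. For $a=N,\dots,1$, if $\max_{v\in C_a}r_v\ge\theta/\Gamma^2$:
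>    * Push $C_a$, taking $y$ from Fact 2.2 on $C_a$ with $\tau=\eta\Lambda^{-q}$.
>    * Set $r_v=0$ wherever $r_v\le\eta p_v$.
>
> Return $p$.

**Lemma 4.3.** *During a round, $\|r\|_\infty\le\Gamma\theta$. At its end, $\|r\|_\infty\le\theta/2$.*

*Proof.* The solver underestimates $y$, and discarding only lowers $r$. So a push of $C$ leaves a residual of at most $R_Cr$. Lemma 4.2 gives the first claim.

Whether $C_a$ is pushed or skipped, the next residual is at most $R_{C_a}r+(\theta/\Gamma^2)\mathbf 1$. Unroll this inequality and apply both parts of Lemma 4.2. Since $N\le4m\le\Gamma/4$, the final residual is at most $\theta/4+N\Gamma\theta/\Gamma^2\le\theta/2$. ∎

We can now bound the error and the work together.

**Theorem 4.4.** *For a $\Gamma$-bounded $A$ and $b\ge0$, Algorithm 1 returns $p\approx_\epsilon Kb$ in $m\,\mathrm{polylog}(\Gamma/\epsilon)$ expected operations.*

*Proof.* Let $z=p+Kr$. It starts at $x$ and never increases, so $p\le x$ and $r\le x$ throughout. By (3) and property 2 of the clusters,
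$$
x_w\ge\Lambda^{-q}x_v\qquad\text{for $v,w$ in a common cluster.} \tag{6}
$$

*Loss per push.* Let $\Delta=K^Cr-y$. It is supported on $C$, where it is at most $\eta\Lambda^{-q}\max_{v\in C}x_v$. Thus $\Delta\le\eta x$ by (6). Using $y$ in place of $K^Cr$ lowers $z$ by at most $\Delta+KA\Delta=K\Delta$.

The discarded residual is at most $\eta p\le\eta x$. By (3), a push together with its discards therefore lowers $z$ by at most $2\eta\Gamma^2x$.

*Number of pushes.* Suppose that $z\ge x/2$ so far. If $C$ is first pushed in a round with threshold $\theta_0$, then (6) gives $x_w\ge\Lambda^{-q}\theta_0/\Gamma^2$ for all $w\in C$.

If $C$ is pushed again in a round with threshold $\theta$, some $w\in C$ has a nonzero residual. The discard rule ensures $r_w>\eta p_w$. By Lemma 4.3,
$$
x_w/2\le p_w+(Kr)_w\le\Gamma\theta/\eta+\Gamma^2\theta\le2\Gamma^2\theta/\eta.
$$
Hence $\theta\ge\theta_0\eta\Lambda^{-q}/(4\Gamma^4)$. The threshold at least halves in each round, so $C$ is pushed at most
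$$Q=1+\log_2(4\Gamma^4\Lambda^q/\eta)=\mathrm{polylog}(\Gamma/\epsilon)$$
times.

For large $c$ we have $2\eta\Gamma^2NQ\le\epsilon/2$. By induction over the pushes, $z\ge(1-\epsilon/2)x$ always holds, and so does the bound $Q$. Every round makes a push, so the algorithm terminates. At that point $p=z\approx_\epsilon x$.

*Implementation.* A push of $C$ uses one solver call and touches $O(\mathrm{vol}(C))$ nodes. Only these nodes need a discard test.

To avoid scanning skipped clusters, keep the residuals in a heap. During a round, also keep the nodes with $r_v\ge\theta/\Gamma^2$ in a priority queue. The key of a node is the index of the next cluster of the sweep that contains it, found by binary search. Nodes with no such cluster are omitted. The largest key identifies the next push.

Each node queued at the start of a round belongs to a cluster pushed in that round. All later queue updates concern touched nodes. Thus the bookkeeping costs $O(\log 2m)$ per touched node. Property 1 and the bound $Q$ give the total. ∎

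## 5 Algorithms for general chains

We now transform an arbitrary chain into one to which Theorem 4.4 applies with $\log\Gamma=O(\log^2m)$. We may assume $n\ge2$.

### 5.1 Removing traps

We maintain a chain $P$ and a set of *anchors* $Z\supseteq T$, initially $Z=V$. Let $h(v,z)$ be the probability that $z$ is the first anchor met from $v$, counting time zero. Let $D$ be one plus the maximum expected time to reach $Z$. Initially $D=1$.

Let $A_Z$ be $P$ with the rows of $Z$ set to zero. Its kernel has row sums at most $D$, column sums at most $nD$, and entries $h(v,z)$ in the columns of $Z$. Lemma 5.1 will show that one value $\Gamma=m^{O(\log m)}$ serves for all the calls below.

Name the states with $\lambda=\lceil\log_2n\rceil$ bits. Set $\delta=1/(8n)$, $\beta=\delta/(2\lambda)$ and $\eta=\epsilon/(4n^2)$. While $Z\ne T$, perform a *phase* of three steps.

**Step 1: Basins.** For each bit position and bit value, use Fact 2.2 to estimate, within $\beta/2$, the probability that the first anchor from $v$ has that value. At each position choose the value with the larger estimate. This spells a name $z$. Put $v$ in the *basin* $B_z$ if the $\lambda$ smaller estimates sum to at most $\delta$. Then
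$$
h(v,z)\ge1-\beta\quad\Longrightarrow\quad v\in B_z\quad\Longrightarrow\quad h(v,z)\ge1-2\delta. \tag{7}
$$
For the first implication, the name is spelled correctly and the smaller estimates sum to at most $3\lambda\beta/2\le\delta$. The second is a union bound over positions. The basins are disjoint, and $B_z$ contains $z$ and no other anchor.

**Step 2: Exits.** For each $z\in Z\setminus T$, we find the law of the first state outside $B_z$ for a walk from $z$.

Let $w_v$ be the total probability of the walks from $z$ to $v$ that stay in $B_z$ and do not return to $z$. We have $w_z=1$. The remaining entries are obtained by multiplying the row $P_{z,\cdot}$ by the kernel of $A_Z$ restricted to $B_z\setminus\{z\}$.

For $u\notin B_z$, put $a_u=\sum_{v\in B_z}w_vP_{vu}$. This is the probability of leaving the basin at $u$ before returning to $z$. Successive excursions from $z$ are independent, and the walk eventually leaves. So the exit law is $a_u/\sum_{u'}a_{u'}$.

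Theorem 4.4, applied to the transpose, gives $w$ within factors $e^{\pm\eta/2}$. It therefore gives the exit law within factors $e^{\pm\eta}$, even when $\sum_u a_u$ is exponentially small. Replace the rows of all $z\in Z\setminus T$ simultaneously by these approximate exit laws. Only anchor rows change, so $h$ and $D$ are unaffected.

**Step 3: Dropping anchors.** Mark each $z\in Z\setminus T$ independently with probability $1/2$. Let $Y$ be the set of unmarked anchors, including $T$. For marked $z$, let
$$e_z=\sum_uP_{zu}\sum_{z'\in Y}h(u,z').$$
One call to Fact 2.2 estimates all $e_z$ from below within $\beta/4$. Let $F$ consist of the marked anchors whose estimate is at least $\beta/4$. Repeat the marking until $|F|\ge|Z\setminus T|/8$. Then remove $F$ from $Z$. Its members remain states of the chain.

### 5.2 Analysis

There are $O(\log n)$ phases, and also at most $n$, since each drops an anchor.

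**Lemma 5.1.** *Step 3 needs $O(1)$ markings in expectation. Each phase multiplies $D$ by at most $1+4/\beta$, so $D=n^{O(\log n)}$ throughout.*

*Proof.* After Step 2, the walk from $z\in Z\setminus T$ leaves $B_z$ in one step. By (7), the next anchor it meets differs from $z$ with probability at least $\beta$.

Condition on $z$ being marked. Complementing all the other marks preserves their distribution, and the two resulting values of $e_z$ sum to at least $\beta$. Hence $e_z\ge\beta/2$ with conditional probability at least $1/2$, and in that case $z\in F$. So $\mathbb E|F|\ge|Z\setminus T|/4$, and a marking succeeds with probability at least $1/7$.

For the second claim, a walk reaches the old anchor set in at most $D-1$ expected steps. Each visit to $F$ starts an excursion to the old anchor set, of expected length at most $D$. That excursion ends outside $F$ with probability at least $\beta/4$. The expected number of excursions is therefore at most $4/\beta$. ∎

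Step 2 copies edges, and later phases can copy the copies. We next show that the number of edges does not multiply.

**Lemma 5.2.** *Each phase creates at most $m$ edges, where $m$ is the original size.*

*Proof.* Let $Z_t$ be the anchor set at the start of phase $t$. An edge $(z,u)$ created in that phase comes from an existing edge $(v,u)$ with $v\in B_z$. Trace it back in this way to an original edge $(v_0,u)$. We obtain states $v_0,\dots,v_s=z$ and phases $t_1<\dots<t_s=t$, where $v_{j-1}$ lay in the basin of $v_j$ in phase $t_j$.

By (7), the first state of $Z_{t_j}$ met from $v_{j-1}$ is $v_j$ with probability at least $1-2\delta$. This probability depends only on rows outside $Z_{t_j}$, and those rows never change again. So the same bound holds in the chain of phase $t$.

The anchor sets are nested. By the strong Markov property, the first state of $Z_t$ met from $v_0$ is $z$ with probability at least $(1-2\delta)^n\ge3/4$. Thus $v_0$ and $t$ determine $z$. Distinct edges created in phase $t$ therefore trace back to distinct original edges. ∎

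**Proof of Theorem 1.1.** With exact exit laws, the chain after Step 2 is the previous chain observed at a sequence of stopping times. The skipped states lie in basins that contain no absorbing state. So absorption remains certain and $\kappa$ is unchanged.

By (2), the approximate exit laws change $\kappa$ by factors $e^{\pm2n\eta}$ per phase. The final chain therefore has $\kappa'\approx_{\epsilon/2}\kappa$.

By Lemmas 5.1 and 5.2, every intermediate chain has size $O(m\log m)$, and every $A_Z$ is $\Gamma$-bounded with $\log\Gamma=O(\log^2m)$. A phase makes an expected $O(\log m)$ calls to Fact 2.2 and applies Theorem 4.4 to disjoint basins. All phases together cost $m\,\mathrm{polylog}(m/\epsilon)$ expected operations.

At the end $Z=T$, and $\kappa'$ consists of the columns of the kernel of $A_T$ indexed by $T$. Apply Theorem 4.4 to $A_T$ or its transpose, with accuracy $\epsilon/2$. ∎

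### 5.3 Stationary distributions and linear systems

Since the cost does not depend on the weights, we may add extremely weak absorbing edges.

**Corollary 5.3.** *Each of the following can be computed within factors $e^{\pm\epsilon}$ in every entry, in $m\,\mathrm{polylog}(m/\epsilon)$ expected operations:*

1. *the stationary distribution $\pi$ of an irreducible Markov chain of size $m$;*
2. *$M^{-1}b$ and $(M^{\mathsf T})^{-1}b$, for $b\ge0$ and a nonsingular matrix $M$ of size $m$ with nonpositive off-diagonal entries and nonnegative row sums.*

*Proof.* In case 1, use the transition probabilities as weights. In case 2, give $i\to j$ weight $-M_{ij}$, and join $i$ to an absorbing sink with weight equal to its row sum. Nonsingularity implies that every state reaches the sink.

After a common scaling, all positive weights lie in some interval $[\omega,1]$. Join each of the $n$ original states $j$ to an absorbing copy $\bar j$ with weight $a$.

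Consider $a\to0$. In case 1, $\kappa_{i\bar j}$ tends to $\pi_j$, by Fact 2.1 and the Markov chain tree theorem [20]. In case 2, $\kappa_{i\bar j}=a\,((M+aI)^{-1})_{ij}$. Its leading term is $a(M^{-1})_{ij}$ if $i$ reaches $j$, and both quantities vanish otherwise.

Now take $a=(\epsilon/2)(\omega/2n)^n$, computed by repeated squaring. There are at most $(2n)^n$ forests. One with $s$ copy edges has weight between $a^s\omega^n$ and $a^s$. So the numerator and the denominator in Fact 2.1 are each within a factor $1+\epsilon/2$ of their lowest-order terms in $a$.

Hence $\kappa_{i\bar j}\approx_{\epsilon/2}\pi_j$ in case 1, and $\kappa_{i\bar j}\approx_{\epsilon/2}a(M^{-1})_{ij}$ in case 2. Apply Theorem 1.1 with accuracy $\epsilon/2$. In case 1, apply it to $\kappa^{\mathsf T}$ and the indicator vector of any original state. ∎

## 6 Conclusion

PPR and harmonic soft labels can be computed on every directed graph with a near-linear number of arithmetic operations, for any fixed additive accuracy. Neither remote seeds nor slow walks increase the bound.

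The polylogarithmic factors are large, and we have not implemented the algorithm. Outside the additive solver, the algorithm of Theorem 1.1 only adds, multiplies, divides and compares nonnegative data. This suggests that short floating-point numbers suffice, but a full rounding analysis that includes the solver remains to be done. It would also be useful to remove the factor $1/\alpha$ from the cost of a draw in Theorem 3.2.
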